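# ESTIMATING THE NULL DISTRIBUTION AND THE PROPORTION OF NONNULL EFFECTS WHEN THE TEST STATISTICS ARE ONLY ASYMPTOTICALLY NORMAL

Claude

*Autonomous unpublished manuscript*

The optimality theory for the empirical null takes the null distribution to be exactly Gaussian. A $z$-score, however, is a normalized sum of $m$ errors of unknown law. We find the minimax rates for estimating the null distribution and the proportion of nonnull effects from $n$ independent $z$-scores, for every $m\ge2$.

Suppose that the errors are subexponential with a common bounded density, and that the nonnull effects are shifts whose characteristic function is $O(|t|^{-\alpha})$, $\alpha\ge0$. Suppose that the proportion is at most $\eta$, where $n^{-\beta}\lesssim\eta\le\varepsilon_0$ and $\beta,\varepsilon_0<1/2$. Then the optimal error is of order $\eta(1+T)^{-\alpha}$ for the proportion and $\eta(1+T)^{-\alpha-1}$ for the null distribution function, where

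$$T=\frac{\sqrt{m\wedge\log n}\;\log(2+m/\log n)}{\log(m/\eta)}.$$

For $\eta\asymp n^{-\beta}$ and $\alpha,\beta>0$, the proportion can be estimated with error $o(\eta)$ if and only if $\log m\gg\sqrt{\log n}$. The Gaussian rate of Cai and Jin (2010) then survives if and only if $m$ is at least a fixed power of $n$, however small.

Testing needs far smaller samples. Consider independent standardized $z$-scores with subexponential errors, or $t$-statistics with sub-Gaussian errors. The error law may change with the hypothesis, and up to $n^{1-\beta}$ statistics ($\beta>0$) may be arbitrary nonnulls. If $\log n=o(m)$, the average null can be estimated from the statistics alone, accurately enough to reproduce the oracle Benjamini–Hochberg procedure. The ranges known for normal and bootstrap calibration are $o(m^{1/3})$ and $o(m^{1/2})$. For $z$-scores with subexponential errors, the range $o(m)$ cannot be enlarged.

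**1. Introduction.** In a large-scale testing problem each of $n$ hypotheses is summarized by a statistic $X_j$. The usual description of these statistics is the two-group model

$$X_j\overset{\text{i.i.d.}}{\sim}(1-\varepsilon)F_0+\varepsilon F_1,\qquad j=1,\dots,n,\tag{1.1}$$

in which $F_0$ is the *null distribution* and $\varepsilon$ is the *proportion of nonnull effects*. The procedure of Benjamini and Hochberg (1995), BH for short, needs $F_0$. Procedures based on the local false discovery rate, such as that of Sun and Cai (2007), also need $\varepsilon$. Efron (2004) found that the theoretical $N(0,1)$ null is often inadequate, and he proposed to estimate $F_0$ from the $X_j$ themselves.

Jin and Cai (2007) noticed that a Gaussian null dominates the characteristic function of the data at high frequencies. Cai and Jin (2010) proved that this leads to optimal estimators. If $\varepsilon\le\eta$ and the effects have smoothness $\alpha$, the optimal errors are $\eta(\log n)^{-\alpha/2}$ for the proportion and $\eta(\log n)^{-(\alpha+1)/2}$ for the null mean. Kotekal and Gao (2024) obtained the optimal rates for the null without any smoothness. See also Carpentier and Verzelen (2019) on estimating sparsity, Roquain and Verzelen (2022) on the plug-in BH procedure, and Wang, Chai and Gao (2026) on confidence intervals.

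All these rates presuppose that the shape of the null is known exactly. Cai and Jin adopted the Gaussian null because a much wider class would not be identifiable, and in their Section 5 they asked how much of the theory remains when the assumption fails. The question cannot be avoided, since in most applications the only reason for a $z$-score to be Gaussian is the central limit theorem. The actual model is

$$X_j=\theta_j+u_0+\frac1{\sqrt m}\sum_{l=1}^m e_{jl},\qquad e_{jl}\sim Q,\qquad\theta_j\sim(1-\varepsilon)\delta_0+\varepsilon H,\tag{1.2}$$

with all variables independent and with $Q$, $u_0$, $\varepsilon$ and $H$ unknown. Only the $X_j$ are observed, as is typical for summary statistics. The null $F_0$ is the law of $X_j-\theta_j$, and it is now an infinite-dimensional parameter.

The departure from normality matters. Let $Q$ be symmetric and subexponential, with unit variance and a nonzero fourth cumulant, and let $m\gg(\log n)^2$. The known-null estimator of Cai and Jin then has a bias of order $(\log n)^2/m$, even when $\varepsilon=0$. So it needs $m\gg1/\eta$ to be of any use.

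We determine the minimax rates in (1.2) for all sample sizes $m\ge2$. They have the form of the Gaussian rates, with $\sqrt{\log n}$ replaced by $1+T$, where

$$T=T(n,m,\eta)=\frac{\sqrt{m\wedge\log n}\;\log(2+m/\log n)}{\log(m/\eta)}.\tag{1.3}$$

We also determine how large $m$ must be for an estimated null to replace the true one in the BH procedure. For $z$-scores with subexponential errors, $\eta\asymp n^{-\beta}$ with $0<\beta<1/2$, and $\alpha>0$, there are three different thresholds.

| Goal | Necessary and sufficient condition | Precise statement |
|---|---|---|
| Reproduce the oracle BH procedure | $m\gg\log n$ | Theorems 4.1 and 4.2 |
| Estimate $\varepsilon$ with error $o(\eta)$ | $\log m\gg\sqrt{\log n}$ | Corollary 2.1 |
| Attain the Gaussian rates | $\log m\gtrsim\log n$ | Corollary 2.1 |

The first condition is also sufficient for $t$-statistics with sub-Gaussian errors, even if each hypothesis has its own error law. For $t$-statistics, Fan, Hall and Yao (2007) and Liu and Shao (2014) justified normal calibration when $\log n=o(m^{1/3})$, and bootstrap calibration, which needs the raw data, when $\log n=o(m^{1/2})$. Liu and Shao also showed that normal calibration can lose control of the false discovery rate outside the first range. These papers allow some dependence between the tests, which we do not.

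Nonparametric nulls have been handled before through symmetry [Arias-Castro and Chen (2017), Xiang and Weinstein (2026)] or through several conditionally independent statistics per hypothesis [Zheng et al. (2026)]. Gassiat, Le Corff and Lehéricy (2022) use analytic characteristic functions to deconvolve unknown noise from multivariate data. Chen, Deb and Ignatiadis (2026) study Gaussian empirical Bayes methods when normality is approximate. Our setting has one scalar per hypothesis and no symmetry, and we estimate the departure from normality.

Our methods build on several earlier ideas. Matching two characteristic functions at low frequencies, over a heavy-tailed base density, is the lower bound technique of Cai and Jin. Reading a jump intensity off the intercept of a quadratic fit to a log characteristic function is due to Belomestny and Reiß (2006). Our choice of polynomial degree follows the usual principle for extrapolating analytic functions [Demanet and Townsend (2019)]. Sun and Stephens (2018) used Hermite series for an empirical null distorted by correlation.

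Section 2 gives the minimax lower bounds and the estimators that attain them. Section 3 treats hypothesis-specific errors, $t$-statistics and heavy tails. Section 4 concerns multiple testing, and Section 5 is a discussion. The theorems are proved in Section 6 and the lemmas in the Appendix.

**2. Estimating the null and the proportion: Minimax risk and rate optimal estimators.** Write $\varphi_\mu(t)=\int e^{itx}\mu(dx)$ for a finite measure or integrable function $\mu$. Let $\varphi_0$, $\varphi$ and $\varphi_n$ be the null, marginal and empirical characteristic functions. The letters $c$ and $C$ denote positive constants that do not depend on $n$, $m$ or $\eta$.

Fix $\alpha\ge0$, $A\ge1$, $B\ge10$, $\beta\in[0,1/2)$ and $\varepsilon_0\in(0,1/2)$. Throughout Sections 2 and 3,

$$m\ge2,\qquad\varepsilon_0n^{-\beta}\le\eta\le\varepsilon_0.$$

The parameter space $\mathcal F$ consists of the models (1.2) that satisfy

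$$|u_0|\le B,\qquad Ee=0,\qquad E\exp(|e|/B)\le2,\qquad Q\text{ has a density bounded by }B,\tag{2.1}$$

$$\varepsilon\le\eta,\qquad H(\{0\})=0,\qquad|\varphi_H(t)|\le A|t|^{-\alpha}\quad\text{for all }t\ne0.\tag{2.2}$$

When $\alpha=0$ the nonnull effects are arbitrary. Any extra Gaussian variance under the alternative can be absorbed into $H$. Unlike Cai and Jin, we impose no moment or derivative condition on $H$, but we require the decay bound at every $t$ and we require $\varepsilon_0<1/2$. The minimax risks are

$$\mathcal R^\varepsilon=\inf_{\hat\varepsilon}\sup_{\mathcal F}E(\hat\varepsilon-\varepsilon)^2,\qquad\mathcal R^0=\inf_{\hat F_0}\sup_{\mathcal F}E\|\hat F_0-F_0\|_\infty^2.$$

2.1. *Lower bound for the minimax risk.* In model (1.2),

$$\log\varphi(t)=\log\varphi_0(t)+\log(1-\varepsilon)+\log\Big\{1+\frac{\varepsilon}{1-\varepsilon}\varphi_H(t)\Big\}.\tag{2.3}$$

The last term is a peak around $t=0$ whose height determines $\varepsilon$. Condition (2.2) permits a peak of width $\tau\ge1$ and height $\eta\tau^{-\alpha}$. We therefore ask how narrow a peak can be imitated by a change of the error law.

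Heuristically, the useful frequencies are $|t|\lesssim L=\sqrt{m\wedge\log n}$. On this interval, a change of $Q$ within (2.1) can add to $\log\varphi_0$ a polynomial of size $\eta$ and degree

$$k\asymp\frac{\log(m/\eta)}{\log(2+m/\log n)}.$$

Such a polynomial can have a peak of width $L/k$, and this is (1.3). The proof constructs the two error laws explicitly.

THEOREM 2.1. *For all sufficiently large $n$, uniformly in $m$ and $\eta$,*

$$\mathcal R^\varepsilon\ge c\,\eta^2(1+T)^{-2\alpha},\qquad\mathcal R^0\ge c\,\eta^2(1+T)^{-2\alpha-2}.$$

*The first bound holds even if the null is known to have mean 0 and variance 1.*

2.2. *Rate optimal estimators.* The estimators use only the following property of the null, which is a form of the cumulant condition of Saulis and Statulevičius (1991).

DEFINITION 2.1. The null is *$R$-regular*, with constant $B_1$, if $\varphi_0=e^{\ell}$ on $[-R,R]$, where $\ell$ is analytic on the complex disc $|t|\le R$, $\ell(0)=0$, and $|\ell(t)|\le B_1(1+|t|^2)$ on that disc.

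LEMMA 2.1. *Let $e\sim Q$ have mean 0 and variance $\sigma^2$, with $E\exp(|e|/B)\le2$. For complex $|t|\le c\sqrt m$,*

$$\varphi_Q(t/\sqrt m)^m=\exp\{-\sigma^2t^2/2+b(t)\},\qquad|b(t)|\le C|t|^3/\sqrt m,$$

*with $b$ analytic. If $Q$ has a density bounded by $B$ and $m\ge2$, then also $\int_{\mathbb R}|\varphi_Q(t/\sqrt m)|^m\,dt\le C$.*

Thus every null in $\mathcal F$ is $R$-regular with $R=c\sqrt m$.

In view of (2.3), we fit a polynomial to $\log\varphi_n$ and leave out the frequencies near zero. The intercept estimates $\log(1-\varepsilon)$, and the remaining terms estimate $\log\varphi_0$.

In detail, fix $\gamma\in(0,1]$ with $B_1\gamma^2<1/2-\beta$. For $R\ge4$ put

$$L=\min\{\gamma\sqrt{\log n},R/4\},\qquad k=\Big\lceil(\alpha+2)\frac{\log(R/\eta)}{\log(R/L)}\Big\rceil,\qquad\tau=L/k.\tag{2.4}$$

For $R<4$ put $\tau=0$. If $\tau\le1$, use the *trivial estimators*: $\hat\varepsilon=0$, and for $\hat F_0$ the empirical distribution function $F_n$.

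If $\tau>1$, let $t_j=jL/n$ for $|j|\le n$. With Log the principal logarithm, define for $j\ge0$

$$\ell_n(t_j)=\sum_{l=1}^j\operatorname{Log}\frac{\varphi_n(t_l)}{\varphi_n(t_{l-1})},\qquad\ell_n(-t_j)=\overline{\ell_n(t_j)}.$$

(Use the trivial estimators if some $\varphi_n(t_j)$ vanishes.) Among polynomials in $it$ with real coefficients and degree at most $k$, let $\hat P$ minimize

$$\max\{|\ell_n(t_j)-P(t_j)|:\ \tau/8\le|t_j|\le L\}.\tag{2.5}$$

This is a convex problem. Let $\hat\varepsilon$ be $1-\exp\hat P(0)$, truncated to $[0,1/2]$.

Fix a smooth even function $\chi$ with $0\le\chi\le1$, equal to 1 on $[-1/4,1/4]$ and to 0 outside $[-1/2,1/2]$. Let $\hat F_0$ be the distribution function, truncated to $[0,1]$, of the signed measure with Fourier transform

$$\chi(t/L)\,e^{\hat P(t)-\hat P(0)}+\{1-\chi(t/L)\}\frac{\varphi_n(t)}{1-\hat\varepsilon}.\tag{2.6}$$

THEOREM 2.2. *Let the $X_j$ be i.i.d. with law $(1-\varepsilon)F_0+\varepsilon F_0*H$, where (2.2) holds and $F_0$ is $R$-regular. For all sufficiently large $n$, uniformly in $R$ and $\eta$,*

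$$E(\hat\varepsilon-\varepsilon)^2\le C\eta^2(1+\tau)^{-2\alpha}.$$

*If in addition $\int|\varphi_0|\le B_1$, then $E\|\hat F_0-F_0\|_\infty^2\le C\eta^2(1+\tau)^{-2\alpha-2}$.*

For $R\ge4$ we have $L\asymp R\wedge\sqrt{\log n}$ and $\log(R/L)\asymp\log(2+R^2/\log n)$. The ratio of logarithms in (2.4) is at least 1. Hence $\tau\asymp T(n,R^2,\eta)$, and taking $R=c\sqrt m$ gives the minimax rates.

COROLLARY 2.1. *For all sufficiently large $n$, uniformly in $m$ and $\eta$,*

$$\mathcal R^\varepsilon\asymp\eta^2(1+T)^{-2\alpha},\qquad\mathcal R^0\asymp\eta^2(1+T)^{-2\alpha-2}.$$

As $m\to\infty$, $T\to\sqrt{\log n}$. We then recover the rates of Cai and Jin for the proportion and the null mean and, for $\alpha=0$, the rate of Kotekal and Gao in this range of $\eta$. For finite $m$ the nonsparse and sparse cases differ sharply.

- If $\eta$ is fixed, then $T\asymp\sqrt m/\log m$ for $m\le\log n$. We have $T\asymp\sqrt{\log n}$ exactly when $m\ge(\log n)^{1+c}$ for some $c>0$.
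- If $\eta=\varepsilon_0n^{-\beta}$ with $\beta>0$, then $1+T\asymp1+\log(m\wedge n)/\sqrt{\log n}$. No sample size that is a power of $\log n$ improves on the rate of the trivial estimators.

Increasing $k$ by a constant factor affects only the constants in these rates. So an upper bound on $\alpha$ suffices, and in the sparse case $k$ may be computed with $n^{-1/2}$ in place of $\eta$.

**3. Other errors and other statistics.**

3.1. *Errors that vary with the hypothesis.* Suppose that hypothesis $j$ has its own error law $Q_j$. The $Q_j$ are i.i.d., independent of the effects, satisfy (2.1), and share one unknown variance. The null $F_0$ is then a mixture.

THEOREM 3.1. *Over this larger class the rates of Corollary 2.1 remain the minimax rates if $m\ge(\log n)^4$. If $\eta=\varepsilon_0n^{-\beta}$ with $\beta>0$, they remain the minimax rates for all $m\ge2$.*

3.2. *Studentized statistics.* Suppose that the data for hypothesis $j$ are $\sigma_j(e_{jl}+\theta_j/\sqrt m)$, $l\le m$. The scale $\sigma_j>0$ is unknown, and the $e_{jl}$ are i.i.d. from a law $Q_j$ with

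$$Ee=0,\qquad Ee^2=1,\qquad E\exp(e^2/B)\le2.\tag{3.1}$$

Student's statistic is a known increasing function of the self-normalized sum

$$X_j=\frac{\sum_l(e_{jl}+\theta_j/\sqrt m)}{\{\sum_l(e_{jl}+\theta_j/\sqrt m)^2\}^{1/2}}\qquad(0/0=0),\tag{3.2}$$

so we work with (3.2). Although it is not a sum of independent terms, its characteristic function has no zeros in a disc of radius $c\sqrt m$. No smoothness of the errors is needed for this.

LEMMA 3.1. *Assume (3.1) and fix $\theta_j=\theta$ with $|\theta|\le c\sqrt m$. For $m\ge C$ and complex $|t|\le c\sqrt m$,*

$$Ee^{itX_j}=\exp\{it\theta-t^2/2+b(t)\},\qquad|b(t)|\le C(1+|t|+|\theta|)^3/\sqrt m,$$

*where $b$ is analytic and $b(0)=0$.*

THEOREM 3.2. *Let the pairs $(\theta_j,Q_j)$ be i.i.d. and satisfy (2.2) and (3.1). Suppose that $H$ is supported in $[-m^{1/12},m^{1/12}]$ and that $m\ge(\log n)^{6+2\alpha}$. Compute $\hat\varepsilon$ from the statistics (3.2) with $R=cm^{1/6}$. Then $E(\hat\varepsilon-\varepsilon)^2\le C\eta^2(1+T)^{-2\alpha}$ for all sufficiently large $n$.*

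3.3. *Heavy-tailed errors.* With finitely many moments, a polynomial of fixed degree is optimal.

THEOREM 3.3. *Fix $r>2$ and a sufficiently large $B$. Replace the exponential moment in (2.1) by $E|e|^r\le B$. Then Corollary 2.1 holds with $T$ replaced by*

$$T_r=\min\big\{\sqrt{\log n},\ (\eta\,m^{r/2-1})^{1/(r+\alpha)}\big\}.$$

**4. Multiple testing with the estimated null.** When effects are sparse, the BH procedure needs the null tail with small *relative* error, up to $x\asymp\sqrt{\log n}$. At such $x$ the observations may be mostly nonnull, or there may be none. We therefore extrapolate from the bulk of the data.

DEFINITION 4.1. A law is *$R$-normal* if its characteristic function equals $\exp\{-t^2/2+b(t)\}$ for complex $|t|\le R$, where $b$ is analytic, $b(0)=0$ and $|b(t)|\le(1+|t|)^3/R$.

By Lemmas 2.1 and 3.1, the following null statistics are $R$-normal with $R=c\sqrt m$, for large $m$:

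- normalized sums of $m$ i.i.d. errors with $Ee=0$, $|Ee^2-1|\le1/m$ and $E\exp(|e|/B)\le2$;
- self-normalized sums of $m$ i.i.d. errors satisfying (3.1).

In this section fix $\beta\in(0,1/2)$, and put

$$L=\sqrt{\beta\log n},\qquad k=\lfloor(\beta^{3/2}/20)\log n\rfloor.$$

Let $\hat\Psi(t)=\sum_{l\le k}a_l(it)^l$ interpolate $e^{t^2/2}\varphi_n(t)$ at the $k+1$ Chebyshev nodes of $[-L,L]$. The $a_l$ are real. With $\phi$ the standard normal density and $\mathrm{He}_l$ the Hermite polynomials, define

$$\hat f_0(y)=\phi(y)\sum_{l\le k}a_l\,\mathrm{He}_l(y),\qquad\hat p(x)=\int_{|y|\ge x}\hat f_0(y)\,dy.$$

Give hypothesis $j$ the $p$-value $\hat p(|X_j|\wedge2\sqrt{\log n})$ if $|X_j|\ge1$, and the $p$-value 1 otherwise.

Let $F_0$ be the average of the laws of the null statistics, and let $p_0(x)=F_0\{y:|y|\ge x\}$. The *oracle BH procedure* uses the $p$-values $p_0(|X_j|)$.

THEOREM 4.1. *Suppose that the null statistics are independent, each with its own $R$-normal law, and that $R^2/\log n\to\infty$. Suppose that at most $n^{1-\beta}$ hypotheses are nonnull; their statistics are arbitrary. Fix $q\in(0,1/4]$ and apply BH at level $q$ to the estimated $p$-values.*

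(a) *In probability, $\sup_{1\le x\le2\sqrt{\log n}}|\hat p(x)/p_0(x)-1|\to0$.*

(b) *For each fixed $a\in(0,1)$, with probability tending to 1, the rejection set lies between those of the oracle BH procedure at levels $(1-a)q$ and $(1+a)q$.*

(c) *Let $\hat N$ be the number of rejections and FDP the false discovery proportion. For every sequence $N_n\to\infty$, $(\mathrm{FDP}-q)1\{\hat N\ge N_n\}\to0$ in probability.*

For both kinds of statistics listed above, the condition on $R$ is $\log n=o(m)$. The procedure does not need to know $m$. For $z$-scores the condition is necessary, because without it pure noise can imitate strong signals exactly.

THEOREM 4.2. *Fix $\beta\in(0,1/2)$ and $C_0>0$. There is a $B$ such that, for all large $n$ and all $m\le C_0\log n$, the following two models of the form (1.2), with $u_0=0$, give the same law to $(X_1,\dots,X_n)$.*

(i) *The errors are $N(0,1)$. With probability tending to 1 there are between $n^{1-\beta}/4$ and $n^{1-\beta}$ nonnull hypotheses, and the oracle BH procedure rejects all of them.*

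(ii) *All hypotheses are null, and the errors satisfy $Ee=0$, $|Ee^2-1|\le1/m$ and $E\exp(|e|/B)\le2$.*

*Hence any procedure that makes a rejection with probability tending to 1 in model* (i) *has false discovery rate tending to 1 in model* (ii).

**5. Discussion.** The Fourier approach to the empirical null does not require normality. It requires that the logarithm of the null characteristic function be close to a polynomial of moderate degree, and the central limit theorem supplies this. The optimal resolution is the usable bandwidth divided by that degree. The Gaussian null is the case of degree two.

The results also separate testing from estimation. Take sparse effects and $m=(\log n)^2$. This is outside the ranges established for normal and bootstrap calibration, and no estimator of $\varepsilon$ has a better minimax rate than $\hat\varepsilon=0$. Yet the oracle BH procedure can still be reproduced.

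Several questions remain open. Our lower bounds concern $z$-scores; we have not proved matching bounds for $t$-statistics. We have not found the rate for hypothesis-specific errors when $\eta$ is fixed and $m<(\log n)^4$. Dependent statistics and the case $\varepsilon\ge1/2$ are not covered. Finally, the tuning constants were chosen for the proofs. Practical choices would need a numerical study, which we have not carried out.

**6. Proofs of the main results.** Throughout, $n$ is sufficiently large. We use classical facts about a complex polynomial $D$ of degree at most $k$, with $\|D\|=\max_{[-L,L]}|D|$ [see Rivlin (1990)]. The inequalities of Markov and Bernstein give

$$|D'(t)|\le\min\Big\{\frac{k^2}L,\frac k{\sqrt{L^2-t^2}}\Big\}\|D\|\quad(-L<t<L),\qquad|D(z)|\le e^{2k|z|/L}\|D\|\quad(z\in\mathbb C).\tag{6.1}$$

Also, $\|D\|$ is at most $2k+1$ times the maximum of $|D|$ over the $k+1$ Chebyshev nodes.

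6.1. *Proof of Theorem 2.1.* The first lemma perturbs the effects, and the second perturbs the errors.

LEMMA 6.1. *Let $\tau\ge1$ and $\delta=c_*\eta\tau^{-\alpha}$. Let $\rho$ be a real integrable function with*

$$|\varphi_\rho^{(j)}(t)|\le C_1\delta\,\tau^{-j}(1+|t|/\tau)^{-\alpha-2},\qquad j=0,1,2.\tag{6.2}$$

*If $c_*$ is small enough, depending on $C_1$ and $\alpha$, there are laws $G_j=(1-\varepsilon_j)\delta_0+\varepsilon_jH_j$, $j=1,2$, that satisfy (2.2) and*

$$\varphi_{G_2}=\varphi_{G_1}\exp\{\varphi_\rho-\varphi_\rho(0)\},\qquad1-\varepsilon_2=(1-\varepsilon_1)e^{-\varphi_\rho(0)}.$$

Let $Q_1$ be the convolution of $N(0,1/2)$ with the Laplace density $e^{-2|x|}$. It has mean 0 and variance 1. For a finite complex measure put $\|\nu\|_*=\int e^{2|x|}\,|\nu|(dx)$. This norm is submultiplicative under convolution.

LEMMA 6.2. *Let $\nu$ be a real signed measure with total mass 0 and $\|\nu\|_*\le1/3$. Then $\varphi_{Q_1}e^{\varphi_\nu}$ is the characteristic function of a law $Q_2$ that has $N(0,1/2)$ as a convolution factor. After centering, $Q_1$ and $Q_2$ satisfy (2.1).*

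Given such $\rho$ and $\nu$, let model $j$ have errors $Q_j$ and effects $G_j$, with any mean of the errors moved into $u_0$. Put

$$\varphi_*(t)=\varphi_{Q_1}(t/\sqrt m)^m>0,\qquad\zeta(t)=m\varphi_\nu(t/\sqrt m).$$

The two nulls have characteristic functions $\varphi_*$ and $\varphi_*e^\zeta$. The two marginal characteristic functions agree wherever

$$\zeta(t)=\varphi_\rho(0)-\varphi_\rho(t).\tag{6.3}$$

We choose $\tau$ with $1\le\tau\le C(1+T)$ and construct two versions of $(\rho,\nu)$. In the *even* version $\varphi_\rho(t)=\delta+O(t^4)$ near zero. In the *odd* version $\varphi_\rho(0)=0$ and $\varphi_\rho'(0)=i\delta/(4\tau)$. Let $\Omega=7\sqrt{\log n}$.

*Case 1: $m<64\Omega^2$.* Here $T\asymp\sqrt m/\log(m/\eta)$. Take

$$\tau=\max\{1,\,2\sqrt m/\log(m/\eta)\}.$$

Fix a smooth function $v$ supported in $[-1,1]$. In the even version $v$ is even, with $\int v=1$ and $\int x^2v=0$. In the odd version $v$ is odd, with $\int xv=1/4$. Then $\rho(x)=\delta\tau v(\tau x)$ satisfies (6.2).

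Let $\nu$ be the image of $\{\varphi_\rho(0)\delta_0-\rho(x)dx\}/m$ under $x\mapsto\sqrt m\,x$. Then

$$\|\nu\|_*\le C(\delta/m)e^{2\sqrt m/\tau}\le C\delta/\eta\le Cc_*,$$

so Lemma 6.2 applies for small $c_*$. Equation (6.3) holds for all $t$, and the two marginal laws coincide.

*Case 2: $m\ge64\Omega^2$.* Put $J=\lceil\alpha\rceil+3$ and $M=6\sqrt m/\Omega$. Let $k$ be the largest odd integer not exceeding

$$\min\Big\{\Omega,\ \frac{\log(m/\eta)}{2J\log M}\Big\},$$

and let $k=1$ if this minimum is below 1. Put $\tau=\Omega/k$. Since $\log M\asymp\log(2+m/\log n)$, we have $1\le\tau\le C(1+T)$. Define

$$x(t)=\frac{\sqrt m}{4\Omega}\sin\frac t{\sqrt m},\qquad D(x)=\frac{\sin(k\arcsin x)}{kx}.$$

Up to sign, $kxD(x)$ is the Chebyshev polynomial of degree $k$. So $D$ is an even polynomial with $D(0)=1$. Writing $D$ for $D(x(t))$, set

$$\psi(t)=1-(1-D^J)^2\quad\text{(even version)},\qquad\psi(t)=ik\,x(t)D^J\quad\text{(odd version)}.$$

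Define $\rho$ and $\nu$ by

$$\varphi_\rho(t)=\delta\,\psi(t)\,\chi\big(t/(4\Omega)\big),\qquad\zeta(t)=\delta\{\psi(0)-\psi(t)\}.$$

Both are real, $\nu$ has total mass 0, and (6.3) holds for $|t|\le\Omega$.

To check (6.2), note that for $|t|\le2\Omega$ we have $|x(t)|\le1/2$, $k|x(t)|\asymp|t|/\tau$, and $|x^{(j)}(t)|\le C\Omega^{-j}$ for $j=1,2$. Every derivative of $(\sin u)/u$ is $O(1/(1+|u|))$. Hence $|D^{(j)}(x)|\le Ck^j/(1+k|x|)$ for $|x|\le1/2$ and $j\le2$. The chain and product rules now give (6.2).

To bound $\|\nu\|_*$, note that $s\mapsto x(\sqrt m\,s)$ is the transform of a measure on $\{-1,1\}$ with norm at most $M/3$. The absolute values of the coefficients of the $k$th Chebyshev polynomial sum to at most $3^k$. So $D$ and $kxD$ correspond to measures of norm at most $M^k$. If $k>1$, then

$$\|\nu\|_*\le4(\delta/m)M^{2Jk}\le4\delta/\eta\le4c_*.$$

If $k=1$, then $D=1$ and $\|\nu\|_*\le\delta M/m\le c_*$. Thus Lemma 6.2 applies.

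The marginal laws are $P_j=N(0,1/2)*\mu_j$, where $\mu_1$ and $\mu_2$ are probability measures whose transforms agree on $[-\Omega,\Omega]$. Therefore $P_1-P_2=g*(\mu_1-\mu_2)$, where $\varphi_g(t)=e^{-t^2/4}\{1-\chi(t/(2\Omega))\}$. This transform vanishes for $|t|\le\Omega/2$. By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$\|P_1-P_2\|_1\le2\|g\|_1\le C(\|\varphi_g\|_2+\|\varphi_g'\|_2)\le Cn^{-3}.$$

*Separation.* In both cases the laws of the whole sample are at total variation distance $o(1)$. By the two-point bound, each minimax risk is at least a constant times the squared distance between the two values of the parameter.

In the even version $\zeta(t)=O(t^4)$, so both nulls have mean 0 and variance 1. The proportions differ by $(1-\varepsilon_1)(1-e^{-\delta})\ge c\eta\tau^{-\alpha}$. This proves the first bound.

In the odd version the second null has mean $-\delta/(4\tau)$, which (2.1) allows. The difference of the two null distribution functions is integrable. By (6.2) and (6.3), its Fourier transform on $|t|\le1$ is

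$$\varphi_*(t)\frac{e^{\zeta(t)}-1}{-it}=\frac\delta{4\tau}\{1+O(|t|)\}.\tag{6.4}$$

Integrate the difference against the probability density whose transform is $(1-|t|/t_0)_+$, with $t_0$ a small constant. The result is at least $c\delta/\tau$. So the two nulls are at distance at least $c\eta\tau^{-\alpha-1}$, which proves the second bound. $\square$

6.2. *Proof of Theorem 2.2.* Let $F$ be the marginal distribution function. We have $\|F-F_0\|_\infty\le\eta$ and $E\|F_n-F\|_\infty^2\le C/n$. This settles the case $\tau\le1$.

Let $\tau>1$, so that $k<L\le\sqrt{\log n}$. Put $\delta=\eta\tau^{-\alpha}$. Since $\beta<1/2$, we have $1/n=o(\delta^2/\tau^2)$, and events of probability $O(1/n)$ can be ignored.

*The empirical logarithm.* By Hoeffding's inequality we may assume that $\max_j|\varphi_n(t_j)-\varphi(t_j)|\le4\sqrt{(\log n)/n}$. On $[-L,L]$,

$$|\varphi(t)|\ge(1-2\varepsilon_0)e^{-B_1(1+L^2)}\ge cn^{-B_1\gamma^2}.$$

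By the choice of $\gamma$, it follows that $\varphi_n/\varphi=1+o(\delta)$ on the grid. Put

$$\xi(t)=\operatorname{Log}\Big\{1+\frac\varepsilon{1-\varepsilon}\varphi_H(t)\Big\}.$$

Then

$$|\xi(t)|\le C\eta|t|^{-\alpha},\qquad|\operatorname{Im}\xi(t)|\le\arcsin\frac{\varepsilon_0}{1-\varepsilon_0}<\frac\pi2.\tag{6.5}$$

The function $\ell+\log(1-\varepsilon)+\xi+\operatorname{Log}(\varphi_n/\varphi)$ is a logarithm of $\varphi_n$ on the grid, and it vanishes at zero. Cauchy's estimate gives $|\ell'|\le CL$ on $[-L,L]$. So between neighboring grid points the imaginary part of this function changes by less than $\pi$. The function therefore equals $\ell_n$, and

$$|\ell_n(t_j)-\ell(t_j)-\log(1-\varepsilon)|\le C\delta\qquad\text{for }\tau/8\le|t_j|\le L.\tag{6.6}$$

*The polynomial fit.* Let $P^*$ be the Taylor polynomial of degree $k$ of $\log(1-\varepsilon)+\ell$. By Cauchy's estimates and (2.4), for $|t|\le L$,

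$$|\log(1-\varepsilon)+\ell(t)-P^*(t)|\le CR^2\Big(\frac LR\Big)^k\frac{|t|}R\le C\eta R^{-\alpha}\frac{|t|}R\le C\delta\frac{|t|}L.\tag{6.7}$$

Put $D=\hat P-P^*$. By (6.6), (6.7) and the minimality of $\hat P$, we have $|D|\le C\delta$ at the grid points used in (2.5).

By (6.1), $|D'|\le2\|D\|/\tau$ on $[-L/2,L/2]$. So moving from a point with $|t|<\tau/8$ to the nearer of $\pm\tau/8$ changes $D$ by at most $\|D\|/4$. Moving from a point with $|t|\ge\tau/8$ to the next grid point outward changes $D$ by at most $(k^2/n)\|D\|$. Thus

$$\|D\|\le C\delta+(1/4+k^2/n)\|D\|,$$

and so $\|D\|\le C\delta$. Since $P^*(0)=\log(1-\varepsilon)$, we get $|\hat\varepsilon-\varepsilon|\le C\delta$. This is the first claim.

*The null distribution.* Put $\Delta(t)=\hat P(t)-\hat P(0)-\ell(t)$. By (6.7) and the bounds on $D$ and $D'$,

$$|\Delta(t)|\le C\delta\min\{1,|t|/\tau\},\qquad|t|\le L/2.$$

With $\chi=\chi(t/L)$, the difference between (2.6) and $\varphi_0$ is

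$$\chi\varphi_0(e^\Delta-1)+(1-\chi)\varphi_0\frac{\hat\varepsilon-\varepsilon+\varepsilon\varphi_H}{1-\hat\varepsilon}+(1-\chi)\frac{\varphi_n-\varphi}{1-\hat\varepsilon}.$$

Each of the first two terms is at most $C(\delta/\tau)|t||\varphi_0(t)|$ in modulus. By Fourier inversion they contribute at most $C(\delta/\tau)\int|\varphi_0|$ to $\|\hat F_0-F_0\|_\infty$. The function $1-\chi(t/L)$ is the transform of a measure whose total variation does not depend on $L$. So the third term contributes at most $C\|F_n-F\|_\infty$. This proves the second claim. $\square$

6.3. *Proofs of Theorems 3.1–3.3.* Consider Theorem 3.1. The lower bounds hold because the class contains $\mathcal F$. By Lemma 2.1,

$$\varphi_0(t)=e^{iu_0t-\sigma^2t^2/2}\,Ee^{b_j(t)},$$

where the expectation is over $Q_j$ and $|b_j(t)|\le1/4$ for $|t|\le cm^{1/6}$. So the null is $R$-regular with $R=cm^{1/6}$, and $\int|\varphi_0|\le C$.

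If $m\ge(\log n)^4$, then $m^{1/3}/\log n\ge m^{1/12}$. Hence $T(n,R^2,\eta)\asymp T(n,m,\eta)$, and Theorem 2.2 gives the upper bounds. If $m<(\log n)^4$ and $\eta=\varepsilon_0n^{-\beta}$ with $\beta>0$, then $T$ is bounded and the trivial estimators suffice.

Consider Theorem 3.2. By Lemma 3.1 and the same argument, the null is $R$-regular with $R=cm^{1/6}$, and $\tau\asymp T$. For real $|t|\le L\le m^{1/12}$, Lemma 3.1 also gives

$$\varphi=\varphi_0(1-\varepsilon+\varepsilon\psi),\qquad\psi=\varphi_H+O(m^{-1/4}).$$

Here $m^{-1/4}=o(L^{-\alpha})$. So on $[-L,L]$ the lower bound on $|\varphi|$ and the bounds (6.5) hold with $\psi$ in place of $\varphi_H$, after adjusting constants. The proof of the first claim of Theorem 2.2 uses nothing else about $H$.

Consider the upper bounds in Theorem 3.3. Use the same estimators with $L=\gamma T_r$, $k=\lfloor r\rfloor$, $\tau=L/k$ and $\gamma$ small. Note that $L\le\gamma\sqrt m$. For small real $s$, $\operatorname{Log}\varphi_Q(s)$ is within $C|s|^r$ of a polynomial in $is$ with real coefficients and degree at most $k$. Hence on $[-L,L]$ the function $\ell$ is within

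$$Cm^{1-r/2}|t|^r\le C\eta L^{-\alpha}|t|/L$$

of such a polynomial. This replaces (6.7). We also have $|\ell(t)|\le C(1+t^2)$ and $|\ell'(t)|\le C(1+|t|)$ there. The rest of Section 6.2 is unchanged.

For the lower bounds, put $U=(\eta m^{r/2-1})^{1/(r+\alpha)}$. If $U\ge\sqrt{\log n}$, then $m\ge(\log n)^{r/(r-2)}\ge64\Omega^2$, and Case 2 of Section 6.1 with $k=1$ applies.

Otherwise take $\tau=\max\{1,U\}$ and $\rho$ as in Case 1. As error laws take the convolutions of $Q_1$ with two compound Poisson laws, whose Lévy measures are the images of $\rho_+/m$ and $\rho_-/m$ under $x\mapsto\sqrt m\,x$. The logarithm $\zeta$ of the ratio of the second null characteristic function to the first then satisfies (6.3) for all $t$. The compound Poisson laws have $r$th absolute moments at most

$$C(\delta/m)(\sqrt m/\tau)^r=Cc_*(U/\tau)^{r+\alpha}\le C.$$

The null means are $O(\delta/\tau)$, so both models belong to the class. The first null now has characteristic function $\varphi_*\{1+O(\delta)\}$. Thus (6.4) holds with $O(|t|+\delta)$ in place of $O(|t|)$, and the separation argument is unchanged. $\square$

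6.4. *Proof of Theorem 4.1.* Put $S=\sqrt{\log n}$. All estimates below are uniform over $R$-normal laws and over $x\in[1,2S]$.

For an $R$-normal law $F$, let $\Psi=e^b$, and let $\Psi^k$ be its Taylor polynomial of degree $k$. Let $F^k$ be the signed measure with transform $\Psi^k(t)e^{-t^2/2}$. Since $R/S\to\infty$, we have $|b|=o(\log n)$ on $|t|\le K'S$ for every fixed $K'$. Apply Cauchy's estimates on such a disc with $K'/K$ large. Because $k\asymp\log n$, for every fixed $K$ we obtain

$$\Psi^k=\Psi+O(n^{-2})\quad\text{and}\quad\Psi^k/\Psi=1+O(n^{-1})\qquad\text{on }|t|\le KS.\tag{6.8}$$

*Step 1: the truncated series has the right tails.* We claim that

$$F^k[x,\infty)=\{1+o(1)\}F[x,\infty)=n^{o(1)}e^{-x^2/2}.\tag{6.9}$$

We use Cramér's method of exponential tilting. Let $\Lambda(z)=z^2/2+b(-iz)$ be the cumulant generating function. By Cauchy's estimates, for $|z|=O(S)$,

$$\Lambda'(z)=z+o(1+|z|),\qquad\Lambda''(z)=1+o(1).$$

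So $\Lambda'(\lambda)=x$ for some real $\lambda=x\{1+o(1)\}$. Multiply $F(dy)$ and $F^k(dy)$ by $e^{\lambda y-\Lambda(\lambda)}$, and translate by $-x$. Call the results $\mu$ and $\mu^k$.

Fix $K\ge1$. For $|s|\le KS$,

$$\varphi_\mu(s)=e^{-\{1+o(1)\}s^2/2},\qquad\varphi_{\mu^k}(s)=\varphi_\mu(s)\,\omega(s),\qquad\omega(s)=(\Psi^k/\Psi)(s-i\lambda).$$

By (6.8) on a larger disc, $\omega=1+O(1/n)$ and $\omega'=O(1/n)$ there. The $l$th Taylor coefficient of $\Psi$ is at most $n^{o(1)}(3S)^{-l}$ in modulus, and $k\le S^2/20$. Hence for $|s|>KS$,

$$|\varphi_{\mu^k}(s)|\le n^{o(1)}(1+|s|/S)^ke^{-s^2/2}\le e^{-s^2/4}.$$

By Fourier inversion, the density of $\mu^k$ is $\phi+o(1)$, uniformly on $\mathbb R$.

Esseen's smoothing inequality [Feller (1971), Section XVI.3] compares a probability measure $\mu$ with a signed measure $\mu'$ of total mass 1 and density bounded by $M$. For each $U>0$, their distribution functions differ by at most

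$$\frac1\pi\int_{-U}^U\frac{|\varphi_\mu(s)-\varphi_{\mu'}(s)|}{|s|}\,ds+\frac{24M}{\pi U}.$$

With $\mu'=\mu^k/\omega(0)$ and $U=KS$, this is eventually at most $C/(KS)$, where $C$ does not depend on $K$.

Now

$$F[x,\infty)=e^{\Lambda(\lambda)-\lambda x}\int_{[0,\infty)}e^{-\lambda y}\mu(dy),$$

and the same identity relates $F^k$ to $\mu^k$. The integral against $\mu^k$ is of exact order $1/\lambda\ge1/(3S)$. Integration by parts shows that the two integrals differ by at most $C/(KS)$. Since $K$ is arbitrary and $\Lambda(\lambda)-\lambda x=-x^2/2+o(\log n)$, (6.9) follows. The same argument applies to lower tails.

*Step 2: the estimation error.* Let $\bar\Psi^k$ be the average of the polynomials $\Psi^k$ over the null hypotheses, and put $D=\hat\Psi-\bar\Psi^k$. Removing the nonnull statistics changes $\varphi_n$ by at most $2n^{-\beta}$. So, by Hoeffding's inequality, with probability tending to 1 we have $|\varphi_n-\varphi_0|\le3n^{-\beta}$ at all the nodes. Since $e^{L^2/2}=n^{\beta/2}$, (6.8) then gives $\|D\|\le Ckn^{-\beta/2}$.

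Let $d$ be the function with transform $D(t)e^{-t^2/2}$. Laplace inversion along the line $z=x+is$, together with (6.1), gives

$$\Big|\int_x^\infty d\Big|=\frac1{2\pi}\Big|\int D(-iz)\frac{e^{z^2/2-zx}}z\,ds\Big|\le\|D\|e^{-x^2/2}\int e^{2k(x+|s|)/L-s^2/2}\,ds.$$

We have $k/L\le\beta S/20$ and $x\le2S$, so the last integral is at most $Cn^{\beta/5+\beta^2/200}$. The right side is therefore at most $n^{-\beta/4}e^{-x^2/2}$. The lower tail is handled in the same way. Averaging (6.9) over the null hypotheses now proves (a).

*Step 3: the BH procedure.* Write $p_j$ and $\hat p_j$ for the oracle and estimated $p$-values. We have $p_0(1)\to P(|N(0,1)|\ge1)>0.31$ and $p_0(2S)=n^{-2+o(1)}$. Fix a small $a>0$. By (a), with probability tending to 1,

$$\{j:p_j\le(1-a)u\}\subset\{j:\hat p_j\le u\}\subset\{j:p_j\le(1+a)u\}\qquad\text{for all }u\in[q/n,q].\tag{6.10}$$

The step-up definition of BH now gives (b).

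Let $V(u)$ be the number of null hypotheses with $p_j\le u$. By (6.9), $p_0$ is within a factor $1+o(1)$ of a continuous function on $[1,2S]$, so its jumps are relatively negligible. Hence $EV(u)=\{1+o(1)\}nu$, uniformly for $1/n\le u\le0.3$. By independence, $\operatorname{Var}V(u)\le EV(u)$.

Apply Chebyshev's inequality at those points $u_l=(1+a)^lqN_n/(2n)$, $l\ge0$, that lie below $0.3$. The probability that $|V(u_l)/EV(u_l)-1|>a$ for some $l$ is $O(a^{-3}/N_n)$. Since $V$ is monotone and $a$ is arbitrary,

$$V(u)=\{1+o_P(1)\}nu\qquad\text{uniformly for }qN_n/(2n)\le u\le0.28.$$

By (6.10), the number of false rejections lies between $V((1-a)q\hat N/n)$ and $V((1+a)q\hat N/n)$. This proves (c). $\square$

6.5. *Proof of Theorem 4.2.* Put $\eta=n^{-\beta}/2$ and $\mu=4\sqrt{\log n}$. Let $Y(a)$ denote the difference of two independent Poisson variables, each of mean $a/2$.

In model (i) the effects are distributed as $\mu Y(\eta)$. In model (ii) the errors are distributed as $Z+\mu\sqrt m\,Y(\eta/m)$, with $Z\sim N(0,1)$ independent of $Y$. In both models $X_j$ is distributed as $Z+\mu Y(\eta)$.

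In model (i) the proportion is $\eta\{1+o(1)\}$. With probability tending to 1, all $n$ noise terms are at most $2\sqrt{\log n}$ in modulus. Every nonnull $p$-value is then at most $n^{-2}$, so BH rejects it.

In model (ii), $Ee^2=1+\eta\mu^2\le1+1/m$ for large $n$. Take $B\ge\max\{10,\,8\sqrt{C_0}/\beta\}$. Then $e^{\mu\sqrt m/B}\le n^{\beta/2}$, and so for large $n$

$$E\exp(|e|/B)\le E\exp(|Z|/B)\,\exp\big\{(\eta/m)e^{\mu\sqrt m/B}\big\}\le2.\qquad\square$$

## APPENDIX

**A.1. Proof of Lemma 2.1.** The function $\varphi_Q$ is analytic and bounded by 2 on $|s|<1/B$. Hence $\operatorname{Log}\varphi_Q(s)=-\sigma^2s^2/2+O(|s|^3)$ for $|s|\le c$. This is the first claim.

For the second, let $W$ be the difference of two independent errors. It has a density bounded by $B$, and $P(|W|\le C_2)\ge1/2$ for some constant $C_2$. For real $s\ne0$ and $a\le1$, consider the points $|x|\le C_2$ at which $sx$ is within $a\min\{|s|,1\}$ of $2\pi\mathbb Z$. They form a set of Lebesgue measure at most $Ca$. Taking $a$ small gives

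$$1-|\varphi_Q(s)|^2=E(1-\cos sW)\ge c\min\{s^2,1\}.$$

By Plancherel's theorem, $\int|\varphi_Q|^2\le2\pi B$. Therefore

$$\int|\varphi_Q(t/\sqrt m)|^m\,dt\le\int e^{-ct^2}dt+2\pi B\sqrt m\,e^{-c(m-2)}\le C.\qquad\square$$

**A.2. Proof of Lemma 3.1.** We tilt to a complex saddle point and expand the remaining factor to an order proportional to $m$.

Drop the index $j$. Put $d=\theta/\sqrt m$ and $z=it/\sqrt m$, and let $\bar Y$ be the mean of the vectors $Y_l=(e_l,e_l^2-1)$. We use the maximum norm on $\mathbb C^2$. Then $|X|\le\sqrt m$ and

$$itX=mz\,g(\bar Y),\qquad g(w,v)=\frac{w+d}{(1+v+2dw+d^2)^{1/2}}.$$

For $|d|\le1/8$, $g$ is analytic and bounded on the polydisc of radius $1/2$. By (3.1), $\kappa(\lambda)=\log Ee^{\lambda\cdot Y_1}$ is analytic and bounded on a polydisc of fixed radius, and $\nabla\kappa(0)=0$.

*The saddle point.* For small $|z|$, the map $y\mapsto\nabla\kappa(z\nabla g(y))$ is a contraction of the polydisc $|y|\le1/4$. Its fixed point $y$ is analytic in $z$, and $y=O(z)$. Put

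$$\lambda=z\nabla g(y),\qquad I=zg(y)-\lambda\cdot y+\kappa(\lambda).$$

We have $g(0)=d+O(d^3)$ and $\nabla g(0)=(1,0)+O(d)$. Hence $I=O(z)$ and

$$I=zd+z^2/2+O\{(|z|+|d|)^3\}.\tag{A.1}$$

Define

$$\Delta=\bar Y-y,\qquad\mathcal E=e^{m\{\lambda\cdot\bar Y-\kappa(\lambda)\}},\qquad\Gamma(u)=e^{mz\{g(y+u)-g(y)-\nabla g(y)\cdot u\}}.$$

When $|\Delta|\le1/4$ we have $e^{itX}=e^{mI}\mathcal E\,\Gamma(\Delta)$. Also $|\Gamma(u)|\le\exp(Cm|z||u|^2)$ for $|u|\le1/4$. Let $\Gamma^k$ be the Taylor polynomial of $\Gamma$ of total degree $k=\lfloor c_1m\rfloor$, where $c_1$ is a small constant.

*The polynomial part.* Since $y=\nabla\kappa(\lambda)$, for $|\xi|\le cm$ we have

$$|E\,\mathcal Ee^{\xi\cdot\Delta}|=\big|\exp[m\{\kappa(\lambda+\xi/m)-\kappa(\lambda)\}-\xi\cdot y]\big|\le e^{C|\xi|^2/m}.$$

Let $a$ be a multi-index of degree $l$, with $1\le l\le k$. Cauchy's estimate with radius $\sqrt{lm}$ gives $|E\,\mathcal E\Delta^a|\le(Cl/m)^{l/2}$. Cauchy's estimate with radius $\min\{1/4,\sqrt{l/(m|z|)}\}$ bounds the coefficient of $u^a$ in $\Gamma$ by $(C\max\{1,m|z|/l\})^{l/2}$.

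The function $\Gamma$ has constant term 1 and no linear term, and $E\mathcal E=1$. For small $c_1$ and $|z|$ it follows that

$$|E\,\mathcal E\,\Gamma^k(\Delta)-1|\le\sum_{l=2}^k(l+1)\big(C\max\{l/m,|z|\}\big)^{l/2}\le C(|z|+1/m).\tag{A.2}$$

*The remainder.* Put $W=e^{itX-mI}-\mathcal E\,\Gamma^k(\Delta)$. The coefficients of degree $l$ in $\Gamma$ are at most $4^le^{Cm|z|}$ in modulus. On the event $|\Delta|\le1/8$ this gives

$$|W|\le Cm\,2^{-k}e^{Cm|z|}.$$

On the complementary event, $|\bar Y|>1/10$ and $|\Delta|\le2|\bar Y|$. Using $|X|\le\sqrt m$ and $(8|\Delta|)^k\le e^{8k|\Delta|}$, we obtain there

$$|W|\le Cm^2\exp\{Cm|z|(1+|\bar Y|)+16c_1m|\bar Y|\}.$$

Bernstein's inequality for subexponential variables gives $P(|\bar Y|>s)\le4e^{-c_2ms}$ for $s\ge1/10$. Choose $c_1\le c_2/64$, and then restrict $|z|$ to be below a sufficiently small constant. It follows that $E|W|\le Ce^{-cm}$.

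Together with (A.2), this yields

$$Ee^{itX}=e^{mI}\{1+O(|z|+1/m)\}.$$

The last factor is analytic in $t$ and equals 1 at $t=0$. It lies within $1/2$ of 1 when $m$ is large and $|z|$ is small. Taking its principal logarithm and using (A.1) proves the lemma. $\square$

**A.3. Proof of Lemma 6.1.** Let $g_s$ be the Cauchy density with scale $s$. Then

$$g_s*g_{s'}=g_{s+s'}\le(1+s'/s)g_s.$$

Fourier inversion and (6.2) give $|\rho(x)|\le C\delta\min\{\tau,1/(\tau x^2)\}\le C\delta g_{1/\tau}(x)$. So $\tilde\rho=\sum_{l\ge1}\rho^{*l}/l!$ satisfies

$$|\tilde\rho|\le C\delta\,g_{1/\tau},\qquad|\varphi_{\tilde\rho}(t)|=|e^{\varphi_\rho(t)}-1|\le Cc_*\eta|t|^{-\alpha}.$$

Let $h=(1-w)g_\sigma+wg_{1/\tau}$ with $w=w_0\tau^{-\alpha}$, where $\sigma\ge1$ and $w_0\in(0,1)$ are constants. If $\alpha>0$, choose $\sigma$ large and $w_0$ small, so that

$$|\varphi_h(t)|\le e^{-\sigma|t|}+we^{-|t|/\tau}\le|t|^{-\alpha}/4.$$

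If $\alpha=0$, the decay condition is empty and any choice will do. Define

$$G_1=(1-\eta/2)\delta_0+(\eta/2)h,\qquad G_2=e^{-\varphi_\rho(0)}(G_1+G_1*\tilde\rho).$$

The two identities of the lemma hold by construction. In particular, $G_2$ has total mass 1.

Since $h*g_{1/\tau}\le2h$ and $g_{1/\tau}\le h/w$,

$$|G_1*\tilde\rho|\le C(\delta/w)h=C(c_*/w_0)\eta h\le\eta h/4$$

for small $c_*$. So $G_2$ is a probability measure, and $H_2$ has a density. Moreover, $\varepsilon_2=\eta/2+O(\delta)\in[\eta/3,\eta]$. Finally, if $\alpha>0$,

$$\varepsilon_2|\varphi_{H_2}(t)|\le e^{C\delta}(1/8+Cc_*)\,\eta|t|^{-\alpha}\le(\eta/3)|t|^{-\alpha}.$$

Thus both laws satisfy (2.2). $\square$

**A.4. Proof of Lemma 6.2.** Let $f(x)=e^{-2|x|}$. Since $f(x-y)\le e^{2|y|}f(x)$, every signed measure $\mu$ satisfies $|f*\mu|\le\|\mu\|_*f$. Hence

$$f_2=f*\sum_{l\ge0}\nu^{*l}/l!$$

satisfies $|f_2-f|\le(e^{1/3}-1)f\le f/2$. It has total mass $e^{\nu(\mathbb R)}=1$, so it is a probability density.

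Put $Q_2=N(0,1/2)*f_2$. Its density is bounded by 1 and lies between $1/2$ and $3/2$ times that of $Q_1$. In particular its mean is at most $1/2$ in modulus. For $B\ge10$, both centered laws therefore satisfy

$$E\exp(|e|/B)\le\tfrac32e^{1/20}\int e^{|x|/10}\,Q_1(dx)\le2.\qquad\square$$
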